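\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\RTI}{\textbf{\textit{RTI}}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{A Short Stability Proof for Distributed Model Predictive Control
with Reconfigurable Terminal Ingredients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aboudonia et al.\ introduced a distributed Model Predictive Control (MPC) scheme for reference tracking whose terminal sets and controllers are recomputed online. We give a short, self-contained proof of their theorem that the scheme is recursively feasible and the target is asymptotically stable. We assume that the target is an interior equilibrium, that the terminal weight satisfies the usual Lyapunov inequality and that the problem is feasible at some state, and we obtain local exponential stability with an explicit rate. One first-order optimality condition and the Cauchy--Schwarz inequality replace the usual argument by contradiction. The same estimate gives convergence of closed-loop trajectories from arbitrary feasible states, provided that the online gains satisfy the Lyapunov inequality and the artificial equilibria do not approach the boundary of the constraints too fast. Two examples show that neither proviso can be dropped.
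\end{abstract}

\section{Introduction}

MPC schemes for tracking commonly optimize over an artificial equilibrium and penalize its distance from the target \cite{limon2008,krupa2024}. For networked systems, Aboudonia, Eichler, Cordiano, Banjac and Lygeros \cite{source} combined this device with the online terminal sets of \cite{darivianakis2020}. Their main result, Theorem 4.1, states that the resulting scheme is recursively feasible and asymptotically stabilizing. The later scheme in \cite{aboudonia2022} relies on the same proof.

The difficult step is to show that the artificial equilibrium cannot stall away from the target. Following \cite{limon2008}, one moves it slightly towards the target and shows that the cost decreases. In \cite{source}, this takes three lemmas, a chain of nested ellipsoids and the roots of two quadratic equations. In \cite{koehler2020}, exponential stability is obtained for nonlinear systems by a case distinction between two candidate solutions. The shortest argument we know is that of \cite[Lemma 2 and Theorem 1]{koehler2023}, which adapts \cite{soloperto2023}. It bounds the offset by the stage cost, arguing by contradiction with a compactness bound and two small constants chosen in succession. It also assumes that the artificial equilibria stay a fixed distance from the boundary and that the terminal sets contain balls of a fixed radius. The scheme of \cite{source} imposes neither condition.

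In this work, we obtain a bound of the same kind directly. If the state is close to its artificial equilibrium, the constraints do not obstruct small changes of the optimal prediction. The cost can then be differentiated, and the Cauchy--Schwarz inequality bounds the offset cost by the tracking cost. No step size has to be tuned and no compactness is used. We still move the equilibrium in the direction used in \cite{limon2008}. We also borrow the scaling and translation of terminal sets from \cite{simon2014,koehler2020}, the shift argument from \cite{mayne2000}, and the classical observation that constraints are inactive near an interior target (see, e.g., \cite{scokaert1998}).

For an interior target, the offline terminal weight of \cite{source} and a problem that is feasible at some state, this proves the theorem as stated in \cite{source}, with local exponential stability. The proof in \cite{source} also asserts convergence from \emph{every} feasible initial state. We do not prove that assertion unconditionally, because it is false. We prove it for closed-loop trajectories satisfying two conditions. The online gains must satisfy the Lyapunov inequality, as intended in \cite{source}. The squared margins between the artificial equilibria and the boundary must have an infinite sum, which the customary tightening of \cite{limon2008} guarantees.

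Sections \ref{sec:problem} and \ref{sec:scheme} recall the problem and the scheme. Section \ref{sec:stability} proves the theorem from two lemmas, whose proofs are in the Appendix. Section \ref{sec:examples} gives the two counterexamples, which the proof does not use, and Section \ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}

The network has $M$ subsystems. Subsystem $i$ has state $x_i$, input $u_i$ and a set of neighbours $\N_i\ni i$, whose states are stacked in $x_{N_i}=W_ix$. Its dynamics are $x_i^+=A_ix_{N_i}+B_iu_i$ and its constraints are
\begin{equation}
\label{eq:con}
G_ix_{N_i}\le g_i,\qquad H_iu_i\le h_i .
\end{equation}
We write $x^+=Ax+Bu$ for the global dynamics. The local weights $Q_i,R_i,P_i,S_i$ are positive definite. Hence so are $Q=\sum_iW_i^\top Q_iW_i$ and the block-diagonal matrices $R,P,S$ with blocks $R_i,P_i,S_i$. We make the following assumptions.
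\begin{itemize}
\item[(A1)] The target $(x_r,u_r)$ is an equilibrium that satisfies \eqref{eq:con} strictly.
\item[(A2)] Some gain $K=K_f$ satisfies the Lyapunov inequality
\begin{equation}
\label{eq:lyap}
(A+BK)^\top P(A+BK)+Q+K^\top RK\le P .
\end{equation}
\end{itemize}
Strictness in (A1) is necessary for the controller to be defined at the target (Remark \ref{rem:interior}). Assumption (A2) holds in \cite{source}, where $P$ comes from the offline synthesis of \cite{conte2016}, which returns a pair $(P,K_f)$ satisfying \eqref{eq:lyap}. Except in Section \ref{sec:examples}, we translate coordinates so that $(x_r,u_r)=(0,0)$.

Fix a horizon $T\ge1$. A \emph{plan} $\pi$ from $x$ consists of an equilibrium $x_e=Ax_e+Bu_e$ and a trajectory $x(t+1)=Ax(t)+Bu(t)$, $0\le t<T$, with $x(0)=x$. A plan need not satisfy any inequality, so the plans from all initial states form a vector space. The tracking cost and the total cost are the quadratic forms
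\begin{align*}
C(\pi)&=\sum_{t=0}^{T-1}\left(\|x(t)-x_e\|_Q^2+\|u(t)-u_e\|_R^2\right)+\|x(T)-x_e\|_P^2,\\
J(\pi)&=C(\pi)+\|x_e-x_r\|_S^2 .
\end{align*}

Given an equilibrium and a gain $K$, let $\kappa(x)=u_e+K(x-x_e)$. The \emph{$K$-plan} $\pi_x$ is generated from $x$ by the feedback $\kappa$. The \emph{$K$-shift} $\pi^+$ of a plan $\pi$ from $x$ keeps the equilibrium, deletes the first step and appends the input $\kappa(x(T))$. If $K$ satisfies \eqref{eq:lyap}, then
\begin{subequations}
\begin{align}
\label{eq:roll} C(\pi_x)&\le\|x-x_e\|_P^2,\\
\label{eq:shift} J(\pi^+)&\le J(\pi)-\|x-x_e\|_Q^2 .
\end{align}
\end{subequations}
The first inequality follows by summing \eqref{eq:lyap} along the trajectory, and the second by applying \eqref{eq:lyap} to $x(T)-x_e$.

Finally, the \emph{slack} $s$ of an equilibrium is the stack of the vectors $s_i=(g_i-G_ix_{e_{N_i}},\,h_i-H_iu_{e_i})$. The slack $s_r$ of the target is positive by (A1). The \emph{margin} of a plan is
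\[
\mu(\pi)=\max\{\mu\le1:\ s\ge\mu s_r\}.
\]
It is positive exactly when the equilibrium satisfies \eqref{eq:con} strictly. Multiplying the equilibrium by $1-\theta$, with $\theta\in[0,1]$, changes its slack to $(1-\theta)s+\theta s_r$ and therefore does not decrease the margin.

\section{Distributed MPC Scheme}
\label{sec:scheme}

We now recall the semidefinite program called \RTI{} in \cite{source}. Its terminal controller is $\kappa$, with local gains $K_i$ chosen online, and its terminal set is
\[
\mathcal X_f=\{x:\ \|x_i-x_{e_i}\|_{P_i}\le a_i\ \text{for all } i\},\qquad a_i>0 .
\]
In the notation of \cite{source}, $a_i=\alpha_i^{1/2}$, $c_i=x_{e_i}$ and $d_i=u_{e_i}-K_ix_{e_{N_i}}$. Put
\[
D_i=\operatorname{diag}(a_jI)_{j\in\N_i},\qquad Y_i=K_iD_i,\qquad E_i=A_iD_i+B_iY_i .
\]
Define the symmetric matrix $P_{ij}$ by $x_{N_i}^\top P_{ij}x_{N_i}=\|x_j\|_{P_j}^2$. Let $b_i^l$ be row $l$ of the matrix obtained by stacking $G_iD_i$ on $H_iY_i$, and let $s_i^l$ be entry $l$ of $s_i$.

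The \emph{terminal variables} $v$ are the radii $a_i$, the matrices $Y_i$, multipliers $\rho_{ij},\sigma_{ij}^l\ge0$, symmetric matrices $F_i$, and symmetric block-diagonal matrices $Z_i$. With sums over $j$ ranging over $\N_i$, they must satisfy, for all $i$ and $l$,
\begin{subequations}
\label{eq:lmi}
\begin{gather}
\label{eq:lmiA}
\begin{bmatrix}a_iP_i^{-1}&E_i\\E_i^\top&\sum_j\rho_{ij}P_{ij}\end{bmatrix}\ge0,
\qquad \sum_j\rho_{ij}\le a_i,\\
\label{eq:lmiB}
\begin{bmatrix}\sum_j\sigma_{ij}^lP_{ij}&\frac12(b_i^l)^\top\\
\frac12b_i^l&s_i^l-\sum_j\sigma_{ij}^l\end{bmatrix}\ge0,\\
\label{eq:lmiC}
\begin{bmatrix}
a_iP_{ii}+F_i&E_i^\top&D_iQ_i^{1/2}&Y_i^\top R_i^{1/2}\\
E_i&a_iP_i^{-1}&0&0\\
Q_i^{1/2}D_i&0&a_iI&0\\
R_i^{1/2}Y_i&0&0&a_iI
\end{bmatrix}\ge0,\\
\label{eq:lmiD}
F_i\le Z_i,\qquad \sum_{i=1}^MW_i^\top Z_iW_i\le0 .
\end{gather}
\end{subequations}
The last inequality is block diagonal, and \cite{source} writes it as $M$ local conditions.

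A plan is \emph{feasible} if $\mu(\pi)>0$, its trajectory satisfies \eqref{eq:con} for $0\le t<T$, and $x(T)\in\mathcal X_f$ for some $v$ satisfying \eqref{eq:lmi}. The problem \RTI{} minimizes $J$ over the feasible plans from the current state. We call its minimizers \emph{optimal}, and assume the following.
\begin{itemize}
\item[(A3)] \RTI{} is feasible for at least one state.
\end{itemize}
A \emph{closed-loop trajectory} is a sequence of states $x^k$, $k\ge0$, with optimal plans $\pi^k$ from $x^k$, such that $x^{k+1}$ is the state $x(1)$ of $\pi^k$. As in \cite{source}, this presupposes that the minima are attained. Near the target we prove that they are.

We need only two properties of \eqref{eq:lmi}. The first is the property for which these inequalities were designed in \cite{darivianakis2020,source}.

\begin{prop}
\label{prop:lmi}
Let $v$ satisfy \eqref{eq:lmi} for an equilibrium with slack $s$.
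\begin{itemize}
\item[(a)] For every $x\in\mathcal X_f$, the pair $(x,\kappa(x))$ satisfies \eqref{eq:con} and $Ax+B\kappa(x)\in\mathcal X_f$.
\item[(b)] For $\theta>0$, the variables $\theta v$ satisfy \eqref{eq:lmi} for every equilibrium whose slack is at least $\theta s$, and they define the same gain $K$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Write $x_{N_i}-x_{e_{N_i}}=D_i\xi$, so that $\xi^\top P_{ij}\xi\le1$ and $x_i^+-x_{e_i}=E_i\xi$. The Schur complement of \eqref{eq:lmiA} gives $\|E_i\xi\|_{P_i}^2\le a_i\sum_j\rho_{ij}\le a_i^2$. Evaluating the form in \eqref{eq:lmiB} at $(\xi,-1)$ gives $b_i^l\xi\le s_i^l$, which is \eqref{eq:con}.

(b) The inequalities are linear and homogeneous in $(v,s)$, and increasing $s$ only increases diagonal entries in \eqref{eq:lmiB}. The gain $K_i=Y_iD_i^{-1}$ is unaffected by scaling.
\end{proof}

\begin{remark}
\label{rem:interior}
Suppose that the target is only known to be admissible, so that $s_r\ge0$. Halving a feasible plan from $x_r=0$ together with its terminal variables preserves feasibility and divides the cost by four. An optimal plan from $x_r$ must therefore have zero cost. Its equilibrium $(x_r,u_e)$ then satisfies (A1).
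\end{remark}

\begin{remark}
\label{rem:weights}
With $\Gamma_i=a_iD_i^{-1}F_iD_i^{-1}$, the Schur complement shows that \eqref{eq:lmiC} is equivalent to
\begin{equation}
\label{eq:gamma}
(A_i+B_iK_i)^\top P_i(A_i+B_iK_i)+Q_i+K_i^\top R_iK_i-P_{ii}\le\Gamma_i .
\end{equation}
The design in \cite{source} requires $\sum_iW_i^\top\Gamma_iW_i\le0$, which yields \eqref{eq:lyap} for the online gain, and Proposition 3.4 there asserts that \eqref{eq:lmiD} ensures this. However, \eqref{eq:lmiD} gives only the weighted inequality $\sum_ia_i^{-1}W_i^\top\Gamma_iW_i\le0$. The two agree when the radii are equal, in particular when $M=1$. We therefore state \eqref{eq:lyap} for the online gain as a hypothesis in the one place where it is needed.
\end{remark}

\section{Feasibility and Stability}
\label{sec:stability}

Choose $\lambda>0$ and $q\in(0,1]$ with $P\le\lambda S$ and $qP\le Q$, and put $\gamma=q/(1+\lambda)$. The first lemma says that a plan is feasible as soon as its tracking cost is small relative to its margin.

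\begin{lemma}
\label{lem:feas}
Under (A1) and (A3), there is $\eta>0$ such that every plan with $\mu(\pi)>0$ and $C(\pi)\le\eta^2\mu(\pi)^2$ is feasible.
\end{lemma}

The second lemma takes the place of Lemmas 4.2--4.4 of \cite{source}. It bounds the whole cost, including the offset, by the distance between the state and the artificial equilibrium.

\begin{lemma}
\label{lem:key}
Assume (A1)--(A3) and let $\pi$ be a plan from $x$. Suppose that either
\begin{itemize}
\item[(a)] $\pi$ minimizes $J$ over all plans from $x$, or
\item[(b)] $\pi$ is optimal for \RTI{} and $\|x-x_e\|_P<\eta\,\mu(\pi)$.
\end{itemize}
Then $J(\pi)\le(1+\lambda)\|x-x_e\|_P^2$.
\end{lemma}

Both lemmas are proved in the Appendix. Parts (i) and (ii) of the next result give Theorem 4.1 of \cite{source}, and part (iii) concerns the region of attraction.

\begin{theorem}
\label{th:main}
Assume (A1)--(A3).
\begin{itemize}
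\item[(i)] \RTI{} is recursively feasible.
\item[(ii)] The target is locally exponentially stable. More precisely, it has a neighbourhood $\Omega$, invariant for the closed loop, on which \RTI{} attains its minimum. There is a constant $c$ such that every closed-loop trajectory starting in $\Omega$ satisfies
\[
\|x^k-x_r\|^2\le c\,(1-\gamma)^k\|x^0-x_r\|^2 .
\]
\item[(iii)] Consider a closed-loop trajectory from any feasible state, and suppose that its online gains satisfy \eqref{eq:lyap}. If $\sum_k\mu(\pi^k)^2=\infty$, then $x^k\to x_r$. If $\inf_k\mu(\pi^k)>0$, the convergence is exponential.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Proposition \ref{prop:lmi}(a), the shift of a feasible plan by its own online gain is feasible, with the same terminal variables.

(ii) There is $c_0>0$ such that every plan from $x$ satisfies
\begin{equation}
\label{eq:lower}
J(\pi)\ge\|x-x_e\|_Q^2+\|x_e\|_S^2\ge c_0\|x\|^2 .
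\end{equation}
Let $V(x)$ be the minimum of $J$ over all plans from $x$, feasible or not. This is a linear least-squares problem, so it has a minimizer that depends linearly on $x$. By \eqref{eq:lower}, $V$ is a positive definite quadratic form. As $x\to0$, that minimizer has $C\to0$ and $\mu\to1$. By Lemma \ref{lem:feas}, it is feasible for all $x$ in a sufficiently small sublevel set $\Omega$ of $V$.

For $x\in\Omega$, optimal plans therefore exist, and each of them minimizes $J$ over all plans from $x$. Take any one of them. Applying \eqref{eq:shift} to its $K_f$-shift and then using Lemma \ref{lem:key}(a) gives
\[
V(x(1))\le V(x)-q\|x-x_e\|_P^2\le(1-\gamma)V(x).
\]
This proves both the invariance of $\Omega$ and the estimate.

(iii) Write $J^k=J(\pi^k)$ and $\mu_k=\mu(\pi^k)$. The feasible shift in (i) satisfies \eqref{eq:shift}, so Lemma \ref{lem:key}(b) gives
\[
J^k-J^{k+1}\ \ge\ q\|x^k-x_e^k\|_P^2\ \ge\ \min\{\gamma J^k,\ q\eta^2\mu_k^2\}.
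\]
Thus $J^k$ is non-increasing and the right-hand side is summable. Hence either $J^k\to0$ or $\sum_k\mu_k^2<\infty$. If $\mu_k\ge\underline\mu>0$ for all $k$ and $J^0>0$, the right-hand side is at least $\min\{\gamma,\,q\eta^2\underline\mu^2/J^0\}\,J^k$, so $J^k$ decays geometrically. Both claims now follow from \eqref{eq:lower}.
\end{proof}

\begin{remark}
The hypotheses of (iii) can be built into the scheme by adding the constraints \eqref{eq:lyap} and $\mu(\pi)\ge\underline\mu$, for any fixed $\underline\mu\in(0,1)$. The latter is the tightening used in \cite{limon2008,limon2024}. Lemma \ref{lem:feas} then holds for plans with margin at least $\underline\mu$, because scaling preserves the gain. It is only applied to plans whose margin is close to one or at least that of a feasible plan, so the other proofs are unchanged. For this modified scheme, under (A1)--(A3), every closed-loop trajectory converges exponentially to the target.
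\end{remark}

\section{Examples}
\label{sec:examples}

The following examples satisfy (A1)--(A3) and show that neither hypothesis of Theorem \ref{th:main}(iii) can be omitted. In this section the target is not placed at the origin.

\subsection{Vanishing Margin Example}

It is known that a system can be trapped at an equilibrium on the boundary of the constraints \cite{limon2024}. Here the closed loop converges to a boundary equilibrium although all its states and artificial equilibria are interior.

Let $M=T=1$ and $x^+=(u_1,\,u_2,\,(x_2+x_3)/2)$, where subscripts denote coordinates. The constraints are
\[
x_1+2x_2-2x_3\ge0,\qquad 2x_1+x_2-2x_3\ge0,\qquad \|x\|_\infty,\|u\|_\infty\le100 .
\]
Take $P=I$, $R=I$, $Q=I-A^\top A>0$ and
\[
\|x\|_S^2=(x_1+x_2)^2+(x_1+x_3)^2+x_3^2,\qquad x_r=(1,-2,-2),\qquad u_r=(1,-2).
\]
The system is controllable and the target is interior. Since $B^\top A=0$, the matrix $P$ solves the Riccati equation and $K_f=0$. Every online gain satisfies \eqref{eq:lyap} by Remark \ref{rem:weights}.

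Let $x=\beta(24,24,32)$ with $0<\beta\le1$. The equilibria are $x_e=(y,z,z)$, $u_e=(y,z)$. Their distances from the two slanted faces are $y/3$ and $(2y-z)/3$. The terminal set is a Euclidean ball about $x_e$ that lies within the constraints and contains $x(1)$, whose third coordinate is $28\beta$. Both distances are thus at least $28\beta-z$, that is,
\begin{equation}
\label{eq:ex}
y+3z\ge84\beta,\qquad y+z\ge42\beta .
\end{equation}
The cost equals $2\|u(0)-u_e\|^2+f(y,z)$, where
\[
f=(y-24\beta)^2+(z-24\beta)^2+(z-32\beta)^2+2(y+z+1)^2+(z+2)^2 .
\]
At $y=z=21\beta$, both inequalities in \eqref{eq:ex} are active and
\[
\tfrac12\nabla f=(2+81\beta,\ 4+91\beta)=(1+5\beta)(1,3)+(1+76\beta)(1,1).
\]
By strict convexity, this point with $u(0)=u_e$ is the unique minimizer subject to \eqref{eq:ex}. It is feasible for \RTI{}: take $a=\rho=7\beta$, $Y=0$ and $F=Z=0$, with $\sigma^l=\|b^l\|/2$ for every $l$.

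The next state is therefore $\beta(21,21,28)=\frac78x$, and
\[
x^k=(7/8)^k(24,24,32)\longrightarrow0\ne x_r .
\]
The optimal plan exists and is unique at every step, and $x^k-x_e^k\to0$. Hence Lemma 4.4 of \cite{source}, which would give $x_e^k\to x_r$, fails. Its proof treats the radius $\delta_a$ as fixed, whereas this radius depends on $x_e^k$ and shrinks near the boundary.

\subsection{Interconnected System Example}

Consider three scalar subsystems, all neighbours of one another, with $T=2$ and
\[
x^+=(3x_2-x_3,\ x_3,\ 0)+u,\qquad |x_i|\le100,\qquad -1\le u_i\le4 .
\]
Let $\varepsilon=1/50$, $Q_i=\varepsilon I/3$, $R=\varepsilon I$ and $P=I$. Then (A2) holds with $K_f=-A$, although $P$ is not chosen to optimize an offline criterion. Consider the plan from $x^*=(18,17,25)/8$ with equilibrium $(0,0)$ and
\[
u(0)=(-1,-1,\tfrac{25}8),\quad u(1)=(-1,-1,0),\quad
x(1)=x^*,\quad x(2)=(\tfrac{18}8,\tfrac{17}8,0).
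\]

This plan is feasible with $K=0$ and $(a_1,a_2,a_3)=(100,4,1)$. Indeed, \eqref{eq:lmiA} holds with $\rho_{ij}=|A_{ij}|a_j$, and \eqref{eq:lmiB} holds with $\sigma_{ij}^l=|(b_i^l)_j|/2$. For the remaining conditions, take $F_i=Z_i=D_i\Gamma_iD_i/a_i$, where
\[
\Gamma_1-Q_1=\operatorname{diag}(-1,10,10),\quad
\Gamma_2-Q_2=\operatorname{diag}(0,-1,1),\quad
\Gamma_3-Q_3=\operatorname{diag}(0,0,-1).
\]
Then \eqref{eq:gamma} holds and $\sum_i\Gamma_i/a_i=0.0084\,I-\operatorname{diag}(0.01,0.15,0.65)<0$. Yet $K=0$ violates \eqref{eq:lyap}, since $\|A\|>1$.

The gradients of $C/2$ with respect to $u(0)$ and $u(1)$ are
\[
(\tfrac54\varepsilon,\ \tfrac{27}4+\tfrac98\varepsilon,\ 0)
\qquad\text{and}\qquad
(\tfrac94-\varepsilon,\ \tfrac{17}8-\varepsilon,\ 0).
\]
They are positive where the input is at its lower bound, and zero elsewhere. Let $w$ be the gradient of $C$ with respect to $x_e$, after substituting $u_e=(I-A)x_e$. Choose $S=\omega I$ and $x_r=w/(2\omega)$, with $\omega$ so large that (A1) holds and $x_r\ne x^*$. The gradient of $J$ with respect to $x_e$ then vanishes. By strict convexity, the plan is the unique minimizer subject to the input bounds alone, and hence it is the unique optimal plan. The closed loop stays at $x^*$ forever, with a constant positive margin.

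\section{Conclusion}
\label{sec:conclusion}

Under (A1)--(A3), recursive feasibility and local exponential stability of the scheme in \cite{source} follow from the standard shift, the homogeneity of the terminal constraints and one first-order optimality condition. Closed-loop trajectories from arbitrary feasible states converge if the online gains satisfy the Lyapunov inequality and the margins are not square summable. If either condition is omitted, convergence can fail.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:feas}]
By (A3), some terminal variables $\bar v$, with radii $\bar a_i>0$, satisfy \eqref{eq:lmi} for some slack $\bar s$. Fix $\varepsilon>0$ with $\varepsilon\bar s\le s_r$. A plan with margin $\mu>0$ has slack $s\ge\mu s_r\ge\mu\varepsilon\bar s$. By Proposition \ref{prop:lmi}(b), the variables $\mu\varepsilon\bar v$ satisfy \eqref{eq:lmi} for its equilibrium. The plan is therefore feasible if, for all $i$ and $t<T$,
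\[
G_iW_i(x(t)-x_e)\le\mu g_i,\qquad
H_i(u_i(t)-u_{e_i})\le\mu h_i,\qquad
\|x_i(T)-x_{e_i}\|_{P_i}\le\mu\varepsilon\bar a_i .
\]
Since $Q$, $R$ and $P$ are positive definite, each entry on a left-hand side is at most a fixed multiple of $\sqrt{C(\pi)}$. Each entry on a right-hand side is a fixed positive multiple of $\mu$. Hence all the inequalities hold when $\sqrt{C(\pi)}\le\eta\mu$, for some $\eta>0$ independent of the plan.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $\pi_x$ and $\pi_0$ be the $K_f$-plans from $x$ and from $0$ that have the same equilibrium as $\pi$. In case (b), $\pi_x$ is feasible by \eqref{eq:roll} and Lemma \ref{lem:feas}. In both cases, then, $J(\pi)\le J(\pi_x)$, and cancelling the common offset cost gives
\begin{equation}
\label{eq:track}
C(\pi)\le\|x-x_e\|_P^2 .
\end{equation}

For $\theta\in[0,1]$, the plan $\pi-\theta\pi_0$ starts from $x$ and has equilibrium $(1-\theta)(x_e,u_e)$, so its margin is at least $\mu(\pi)$. In case (b), \eqref{eq:track} gives $C(\pi)<\eta^2\mu(\pi)^2$, so Lemma \ref{lem:feas} makes this plan feasible for all small $\theta$. In both cases, the derivative of $J(\pi-\theta\pi_0)$ at $\theta=0$ is therefore non-negative. If $\langle\cdot,\cdot\rangle$ denotes the bilinear form of $C$, this says that
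\[
\|x_e\|_S^2\le-\langle\pi,\pi_0\rangle .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:roll},
\[
\|x_e\|_S^4\le C(\pi)\,C(\pi_0)\le C(\pi)\|x_e\|_P^2\le\lambda\,C(\pi)\|x_e\|_S^2 .
\]
Thus $\|x_e\|_S^2\le\lambda C(\pi)$, so $J(\pi)\le(1+\lambda)C(\pi)$, and \eqref{eq:track} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{limon2008}
D.~Limon, I.~Alvarado, T.~Alamo, and E.~F. Camacho.
MPC for tracking piecewise constant references for constrained linear systems.
\emph{Automatica}, 44(9), 2008.

\bibitem{krupa2024}
P.~Krupa, J.~K\"ohler, A.~Ferramosca, I.~Alvarado, M.~N. Zeilinger, T.~Alamo, and D.~Limon.
Model predictive control for tracking using artificial references: Fundamentals, recent results and practical implementation.
arXiv:2406.06157, 2024.

\bibitem{source}
A.~Aboudonia, A.~Eichler, F.~Cordiano, G.~Banjac, and J.~Lygeros.
Distributed model predictive control with reconfigurable terminal ingredients for reference tracking.
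arXiv:2007.00427, 2020. Statement numbers refer to the arXiv text.

\bibitem{darivianakis2020}
G.~Darivianakis, A.~Eichler, and J.~Lygeros.
Distributed model predictive control for linear systems with adaptive terminal sets.
\emph{IEEE Transactions on Automatic Control}, 65(3), 2020.

\bibitem{aboudonia2022}
A.~Aboudonia, G.~Banjac, A.~Eichler, and J.~Lygeros.
Online computation of terminal ingredients in distributed model predictive control for reference tracking.
arXiv:2207.09216, 2022.

\bibitem{koehler2020}
J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower.
A nonlinear tracking model predictive control scheme for dynamic target signals.
\emph{Automatica}, 118, 2020. arXiv:1911.03304.

\bibitem{koehler2023}
M.~K\"ohler, L.~Kr\"ugel, L.~Gr\"une, M.~A. M\"uller, and F.~Allg\"ower.
Transient performance of MPC for tracking.
\emph{IEEE Control Systems Letters}, 7, 2023. arXiv:2303.10006.

\bibitem{soloperto2023}
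R.~Soloperto, J.~K\"ohler, and F.~Allg\"ower.
A nonlinear MPC scheme for output tracking without terminal ingredients.
\emph{IEEE Transactions on Automatic Control}, 68(4), 2023.

\bibitem{simon2014}
D.~Simon, J.~L\"ofberg, and T.~Glad.
Reference tracking MPC using dynamic terminal set transformation.
\emph{IEEE Transactions on Automatic Control}, 59(10), 2014.

\bibitem{mayne2000}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert.
Constrained model predictive control: Stability and optimality.
\emph{Automatica}, 36(6), 2000.

\bibitem{scokaert1998}
P.~O.~M. Scokaert and J.~B. Rawlings.
Constrained linear quadratic regulation.
\emph{IEEE Transactions on Automatic Control}, 43(8), 1998.

\bibitem{conte2016}
C.~Conte, C.~N. Jones, M.~Morari, and M.~N. Zeilinger.
Distributed synthesis and stability of cooperative distributed model predictive control for linear systems.
\emph{Automatica}, 69, 2016.

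\bibitem{limon2024}
D.~Limon, A.~Ferramosca, I.~Alvarado, and T.~Alamo.
Model predictive control for setpoint tracking.
arXiv:2403.02973, 2024.

\end{thebibliography}

\end{document}
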